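# A Threshold of ln n for Set-Cover Instance Games in Thick Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the set-cover instance game of Johnson and Lu, candidates pay to acquire subsets of $n$ skills, and a set-cover algorithm decides who is hired at a fixed wage. We ask which algorithm the employer should use when acquisition costs are arbitrary and hidden from it. The employer's loss is the number of hires plus the number of missing skills. The benchmark is the smallest cover by sets that cost some candidate at most a fixed fraction $1-\delta$ of the wage, whether or not anyone acquires them.

Consider markets with at most $n^a$ candidates, for fixed $a\ge16$, in which every cost function is shared by at least $n^7$ candidates. We show that the best ratio that can be guaranteed at all mixed Nash equilibria is $(1\pm o(1))\ln n$. A polynomial-time algorithm that publishes a random seed attains it with high probability. No algorithm does better, whatever its running time. We also give an anonymous algorithm with no seed and ratio $O(\delta^{-1}\log^2 n)$, which needs only $16\delta^{-2}n\ln n$ candidates per cost function. In contrast, the greedy algorithm and every exact algorithm have ratio $\Omega(n)$ when $\delta\le1/4$.

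## 1 Introduction

Johnson and Lu [JL14] introduced *algorithm instance games*, in which the players' strategies form the input of an algorithm and its output determines their payoffs. Their example is a hiring game. Candidates invest in skills, and the employer hires a small group that covers all the skills on offer. They showed that two implementations of the greedy algorithm can have different pure equilibria, and asked more generally how the algorithm shapes strategic behavior.

For the employer, the stakes can be high. Suppose that the skills come in pairs $\{a_k,b_k\}$ and that each pair is already held by several specialists. One kind of generalist could cheaply learn all the $a_k$, and another could learn all the $b_k$, so two hires would suffice. But an employer who always computes a minimum cover never hires a lone generalist, since every pair is still needed. It is then an equilibrium for no generalist to train, and the employer hires $n/2$ people. The algorithm solves its input perfectly, but it attracts a bad input.

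An algorithm in such a game should therefore be compared with the best solution that the players *could have supplied*. This leads to our question: *how well can set cover be approximated when the instance is an equilibrium response to the algorithm?*

Three obstacles stand in the way. The algorithm never sees the sets that nobody acquires. It cannot adjust the wage. It must also cover every skill on offer, so the sole holder of a skill keeps the job after dropping all other skills. We show that, given enough competition, these obstacles leave the classical threshold of $\ln n$ intact. Unlike the classical threshold, this one would survive even if $\mathsf P=\mathsf{NP}$.

### 1.1 Discussion and Related Work

The closest work is [JL14], which studies pure equilibria for identical candidates with linear costs. It shows that under deterministic greedy no pure equilibrium exists when candidates outnumber skills and a skill costs less than half the wage. It does not bound the employer's loss or compare all algorithms. We know of no earlier bounds of either kind for this game.

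Several other models study investment against a fixed rule. Akbarpour et al. [AKLLM23] characterize when the approximation guarantee of a truthful mechanism survives investment. Anagnostides et al. [ABL+26] design cost-oblivious rules that divide a budget among contributors. For combinatorial actions and monotone submodular values, they obtain a tight logarithmic price of anarchy using randomly drawn targets. Both models set the size of payments, whereas our algorithm only chooses a cover. That greedy rules can have better equilibria than exact ones is known for auctions [LB10, DK15]. In the covering games of [Gai09, PVV15], the set system is fixed and the players choose a solution.

We borrow several tools. Our optimal algorithm combines exponential weights (cf. [You95]) with the isolation lemma [MVV87]. Its treatment of the first deviator recalls Abreu and Matsushima [AM92]. Our lower bound uses partition systems as in Feige's hardness theorem [Fei98], and is related to Nisan's communication bound for set cover [Nis02]. It adapts Roughgarden's method [Rou14] of compressing an equilibrium into a short certificate by sampling [LMM03]. Here the equilibria are exact, and the players outnumber the bits of the certificate. Our analysis of greedy starts from the usual charging argument [Chv79].

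### 1.2 Summary of Results

A market is *$r$-thick* if each cost function in it is shared by at least $r$ candidates. All ratios are measured against the smallest cover by sets costing at most $1-\delta$ times the wage.

- **The threshold is $\ln n$.** For fixed $\delta$, on $n^7$-thick markets of polynomial size, a polynomial-time algorithm with a published seed achieves $(1+o(1))\ln n$ at every equilibrium, with high probability (Theorem 1). No algorithm achieves $(1-\varepsilon)\ln n$, even for additive costs (Theorem 2).
- **Anonymity costs at most one more logarithm.** For fixed $\delta$, a seedless anonymous algorithm achieves $O(\log^2n)$ on $\Omega(n\log n)$-thick markets of any size (Theorem 3).
- **The standard algorithms are fragile.** Greedy achieves $O(\log^2 n)$ on $n^2$-thick markets with additive costs, where exact optimization has ratio $\Omega(n)$. With economies of scale and $\delta\le1/4$, every equilibrium of either algorithm can be off by $\Omega(n)$ (Theorem 4).

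Section 2 gives the model and the algorithms, Section 3 the analysis, and Section 4 what remains open.

## 2 Model

Let $\mathcal U$ be a set of $n$ skills and $M=\{1,\dots,m\}$ a set of agents. The wage is normalized to $1$. A *market* gives each agent a cost function $c_i:2^{\mathcal U}\to[0,\infty]$ with $c_i(\emptyset)=0$. Agents simultaneously choose *resumes* $S_i\subseteq\mathcal U$ of finite cost. Costs are *additive* if $c_i(S)=\sum_{e\in S}\alpha_{ie}$. The game of [JL14] is the case in which all $\alpha_{ie}$ are equal. For a vector $y$ indexed by skills, we write $y(S)=\sum_{e\in S}y_e$.

A *set-cover algorithm* sees $\mathcal U$ and the resumes, but not the costs. It may toss private coins. It hires a set $C\subseteq M$ whose resumes cover $\bigcup_{i\in M}S_i$. The utility of agent $i$ and the loss of the employer are

$$u_i=\Pr[i\in C]-c_i(S_i),\qquad \mathrm{loss}=|C|+\Big|\,\mathcal U\setminus\bigcup_{i\in C}S_i\Big|.$$

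Thus a missing skill costs the employer as much as one extra hire.

An *equilibrium* is a mixed Nash equilibrium. One always exists, because the game is finite. The empty resume guarantees $u_i\ge0$, which gives a fact we use throughout:

> $(\ast)$ In an equilibrium, each resume $S$ that agent $i$ plays with positive probability is hired with probability $u_i+c_i(S)\ge\max\{u_i,c_i(S)\}$.

Fix $\delta\in(0,1)$, known to the algorithm. A set $T$ is *viable* for $i$ if $c_i(T)\le1-\delta$. We consider markets in which the viable sets cover $\mathcal U$, and let $\mathrm{OPT}$ be the least number of viable sets that do so.

An algorithm may use a random *seed*, drawn independently of the market and published before the agents move. It has *equilibrium ratio* $\rho$ on a class of markets if, for each market in the class, with probability at least $3/4$ over the seed, every equilibrium has expected loss at most $\rho\cdot\mathrm{OPT}$.

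Some margin and some competition are both necessary. If every nonempty resume costs exactly $1$, it is an equilibrium for nobody to apply. If $m\le n$ and singletons are free, distinct singletons form an equilibrium with loss $n$ under every set-cover algorithm.

### 2.1 The Published-Order Algorithm

Algorithm $\mathbf P$ is meant for large $n$ and $m\le n^a$, with $a$ and $\delta$ fixed. Let $\Lambda=\ln(2/\delta)$, and let $L\ge2$ be the least integer with

$$\frac{\Lambda^{L-1}}{(L-1)!}<\frac{\delta}{2m}.\tag{1}$$

Put $q=\lceil\ln\ln n\rceil$, $J=nL$, $D=n^3L$ and $V=(nD+1)nq^L+nD$. Since $L=O(\ln n/\ln\ln n)$, we have $L\ln q=o(\ln n)$ and $JV=n^{6+o(1)}$.

The seed consists of the following independent choices.

- Each agent receives a uniformly random *label* from $([J]\times[V])\cup\mathcal U$. An agent labelled $(j,v)$ is a *bidder* in round $j$. An agent labelled by a skill is a *reserve*.
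- Each $j\in[J]$ and $e\in\mathcal U$ receive a uniform number $\omega_{j,e}\in[D]$.
- A number $b$ is drawn uniformly from $nm2^n$ equally spaced points of $[\delta/(2m),\delta/m]$.

Bidders are ordered by increasing $j$, then decreasing $v$, then index.

The algorithm maintains the number $k_e$ of resumes accepted so far that contain $e$. The current *weight* of $e$ is $w_e=q^{L-k_e}$ if $k_e<L$, and $w_e=0$ otherwise. The current *score* of a set in round $j$ is

$$s_j(S)=(nD+1)\,w(S)+\sum_{e\in S}\omega_{j,e}\le V.$$

A resume $S$ of a bidder labelled $(j,v)$ is *acceptable* if nothing has yet been accepted in round $j$, $w(S)>0$, and $s_j(S)=v$.

> **Algorithm P.**
> 1. *Scan.* Go through the bidders in order, skipping empty resumes. Accept each acceptable resume and hire its owner. Stop at the first nonempty resume that is not acceptable, and call its owner the *violator*.
> 2. *Rescue.* If there is a violator, hire every later bidder with a nonempty resume, and every reserve whose resume contains its label.
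> 3. *Outside option.* Hire each bidder with an empty resume independently with probability $b$.
> 4. *Patch.* While some offered skill is uncovered, hire its first holder.

### 2.2 The Anonymous Algorithm

Let $n\ge13$ and $\eta=\delta/(4\ln n)$, so that $\eta\le1/10$. For $x\in[0,1]^m$, define the *load* $\ell_e=\sum_{i:e\in S_i}x_i$ and the *price* $y_e=\exp(-\eta\ell_e)$ of each skill.

> **Algorithm E.**
> 1. Let $x$ minimize $\Phi(x)=\sum_i\big(x_i+x_i^2/2\big)+\eta^{-1}\sum_e\exp(-\eta\ell_e)$ over $[0,1]^m$.
> 2. Hire each agent $i$ independently with probability $x_i$.
> 3. While some offered skill is uncovered, hire a uniformly random holder of the first such skill.

The function $\Phi$ is strongly convex, so $x$ is unique. Hence $\mathbf E$ is *anonymous*: renaming the agents only renames the hires. The optimality conditions are

$$x_i=\min\{1,\max\{0,\,y(S_i)-1\}\}.\tag{2}$$

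Convex programming yields any number $k$ of digits of $x$ in time polynomial in $n,m,k$ and $1/\delta$. Step 2 can therefore be performed exactly in expected polynomial time, by comparing $x_i$ with a uniform random number at increasing precision.

## 3 Equilibrium Analysis

### 3.1 The Published-Order Case

The scan is designed to make the bidders carry out a weighted greedy algorithm on all the sets they can afford, covering every skill $L$ times. The danger is that some bidders submit cheaper resumes and rely on being hired in the patch.

We rule this out in two cases. If departures from the plan are likely, the reserves enter and the patch is never used. If they are unlikely, independence makes $L-1$ simultaneous departures so rare that the patch is worth less than the outside option. The factorial in (1) allows $L=o(\log n)$, which gives the leading constant $1$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $a\ge7$. In every $n^7$-thick market with $m\le n^a$, the following hold for $\mathbf P$ with probability $1-O(1/n)$ over the seed.*

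1. *A pure equilibrium exists.*
2. *All equilibria induce the same distribution of hires.*
3. *Their expected loss is at most $(1+o(1))\ln n\cdot\mathrm{OPT}$.*

Let $\mathcal A$ be the family of sets $S$ with $c_i(S)<1-b$ for some $i$. It contains every viable set. Define the *reference run* as follows. Start with all $k_e=0$. For $j=1,2,\dots$, as long as $w(\mathcal U)>0$, accept a set $Q_j\in\mathcal A$ of maximum score $s_j$.

**Lemma 1.** *The reference run covers every skill at least $L$ times. It has at most $J$ rounds, and at most $(1+o(1))\ln n\cdot\mathrm{OPT}$ rounds.*

*Proof.* The random part of a score is at most $nD$, so $Q_j$ maximizes $w$ over $\mathcal A$. Thus $w(Q_j)\ge w(\mathcal U)/\mathrm{OPT}>0$. Each round increases $\sum_e\min\{k_e,L\}$, so within $J$ rounds all weights vanish.

Accepting $Q_j$ lowers the total weight by at least $(1-1/q)w(Q_j)$. The total weight starts at $nq^L$ and is at least $1$ while the run continues. So the number of rounds is at most

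$$1+\frac{\ln n+L\ln q}{1-1/q}\,\mathrm{OPT}=(1+o(1))\ln n\cdot\mathrm{OPT}.\qquad\square$$

Call a seed *good* if it has three properties:

- (G1) For every cost function in the market, every label is given to at least $3/\delta$ agents with that cost function.
- (G2) No $c_i(S)$ equals $1-b$.
- (G3) In every round of the reference run, the maximizer $Q_j$ is unique.

**Lemma 2.** *The seed is good with probability $1-O(1/n)$.*

*Proof.* Each count in (G1) is binomial with mean at least $n^{1-o(1)}$, and there are polynomially many counts. A Chernoff bound shows that (G1) fails with probability $o(1/n)$. There are at most $m2^n$ values $c_i(S)$, so (G2) fails with probability at most $1/n$.

The isolation lemma [MVV87] states that, under independent uniform weights from $[D]$ on $n$ elements, any fixed nonempty family of sets has a unique heaviest member with probability at least $1-n/D$. Condition on $b$ and the earlier rounds, and apply it to the maximizers of $w$ in $\mathcal A$. Then (G3) fails with probability at most $Jn/D=1/n$. $\square$

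Fix a good seed. The *target profile* $S^*$ of the bidders is defined as follows. In each round $j$ of the reference run, the first bidder with label $(j,s_j(Q_j))$ and $c_i(Q_j)<1-b$ submits $Q_j$. Such a bidder exists by (G1). All other bidders submit $\emptyset$. On this profile the scan reproduces the reference run and finds no violator. We say that bidder $i$ *departs* if $S_i\ne S_i^*$.

**Lemma 3.** *In every equilibrium, with probability one, either no bidder departs or the first bidder who departs is the violator.*

*Proof.* We use induction along the order. Consider bidder $i$, labelled $(j,v)$. Call $S$ *safe* if it is empty, or if it is acceptable when all earlier bidders play their targets.

By induction, the earlier bidders almost surely either play their targets or include a violator. A nonempty safe resume is hired in both cases, by the scan or by the rescue. Its utility is therefore exactly $1-c_i(S)$. The utility of $\emptyset$ is exactly $b$.

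By (G2), a nonempty safe resume is either strictly better or strictly worse than $\emptyset$. If it is better, it belongs to $\mathcal A$ and has score $v$. No such resume exists if the reference run has ended, if $Q_j$ has already been accepted, or if $v>s_j(Q_j)$. Otherwise $v=s_j(Q_j)$, and by (G3) the only possibility is $Q_j$.

Hence $S_i^*$ is the unique best safe resume. Every other resume that $i$ plays is unsafe, and makes $i$ the violator if no earlier bidder departs. $\square$

**Lemma 4.** *In every equilibrium, no bidder departs.*

*Proof.* Let $\rho_k$ be the probability that bidder $k$ departs. Suppose that some $\rho_k$ is positive, and let $i$ be the first such bidder. Let $S\ne S_i^*$ be a resume that $i$ plays. By Lemma 3, playing $S$ makes $i$ the violator, so only the patch can hire $i$. Since $\emptyset$ yields $b$, fact $(\ast)$ shows that the patch hires $i$ with probability at least $b$ when $i$ plays $S$. We contradict this in two cases.

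*Case 1: $\prod_k(1-\rho_k)\ge\delta/2$.* Then $\sum_k\rho_k\le\Lambda$. When $i$ plays $S$, every other bidder who submits a nonempty target is hired, by the scan or by the rescue. By Lemma 1, each skill lies in at least $L-1$ targets of bidders other than $i$. So the patch hires someone only if at least $L-1$ other bidders depart. By independence and (1), this has probability at most

$$\sum_{|I|=L-1}\ \prod_{k\in I}\rho_k\le\frac{\Lambda^{L-1}}{(L-1)!}<b.$$

*Case 2: $\prod_k(1-\rho_k)<\delta/2$.* By Lemma 3, there is a violator with probability greater than $1-\delta/2$. This event does not depend on the reserves.

Let $\phi_e$ be the probability that no reserve labelled $e$ offers $e$. Without a violator, the targets cover $\mathcal U$ and the patch hires nobody. With a violator, the patch can be needed for $e$ only if no reserve labelled $e$ offers $e$. So the expected number of patch hires is at most $\sum_e\phi_e$.

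By (G1), at least $3/\delta$ reserves labelled $e$ have a viable set containing $e$. Submitting that set yields more than $(1-\delta/2)-(1-\delta)=\delta/2$, so each of them has equilibrium utility above $\delta/2$. Each omits $e$ with probability at least $\phi_e$. By $(\ast)$, it is then hired with conditional probability above $\delta/2$, and only the patch can hire it.

The expected number of patch hires is therefore at least $\frac32\sum_e\phi_e$. Comparing the two bounds gives $\sum_e\phi_e=0$. The patch almost surely hires nobody, again a contradiction. $\square$

*Proof of Theorem 1.* By Lemma 2 we may assume that the seed is good. By Lemma 4, the bidders play $S^*$ in every equilibrium. The hires are then the owners of the sets $Q_j$ and those chosen in step 3, which proves part 2. Step 3 hires at most $bm<1$ agents in expectation, so Lemma 1 gives part 3.

For part 1, let the bidders play $S^*$ and the reserves play $\emptyset$. A deviating reserve is never hired. A bidder who deviates to an unsafe resume is not hired either, because the other targets are hired and cover $\mathcal U$. Safe deviations are unprofitable by the proof of Lemma 3. $\square$

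### 3.2 A Lower Bound for Every Algorithm

An equilibrium with few hires has few applicants, so a short sample of its play reveals which agents would not want to enter. A short sample cannot remember which of the very many absent agents were *unable* to enter. We exploit this to hide a small cover among agents who stay out voluntarily.

**Theorem 2.** *Fix $\delta,\varepsilon\in(0,1)$. For all large $n$ and every $r\le2^n$, no algorithm has equilibrium ratio $(1-\varepsilon)\ln n$ on the $r$-thick markets with additive costs and $m=\lceil3/\varepsilon\rceil\, rn^8$ agents. The algorithm may use a seed, the agents' identities and unlimited computation.*

Put $K=\lceil3/\varepsilon\rceil$, $N=n^8$ and $t=\lfloor(1-\varepsilon/2)(K-1)\ln n\rfloor$. For large $n$ we have $t/K>(1-\varepsilon)\ln n$.

**Lemma 5.** *For large $n$, there are $N$ partitions $(P_{j,1},\dots,P_{j,K})$ of $\mathcal U$ such that any $t$ parts from distinct partitions leave at least $t$ skills uncovered.*

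*Proof.* In each partition, place each skill in a uniformly random part, independently. For a fixed choice of $t$ parts, the number of uncovered skills is binomial with mean $n(1-1/K)^t\ge n^{\varepsilon/2}$. It falls below $n^{\varepsilon/2}/2$ with probability at most $\exp(-n^{\varepsilon/2}/8)$. There are only $(NK)^t=\exp(O(\log^2n))$ choices. $\square$

Divide the agents into groups $G_{j,k}$ of size $r$, for $j\in[N]$ and $k\in[K]$. Let $\alpha=(1-\delta)/n$. For $\sigma\in[K]^N$ and $j\in[N]$, define two $r$-thick markets with additive costs.

- In $c^\sigma$, for each $l\in[N]$, the members of $G_{l,\sigma(l)}$ pay $\alpha/4$ for each skill of $P_{l,\sigma(l)}$. All other per-skill costs are infinite.
- The market $c^{\sigma,j}$ is the same, except that for each $k\ne\sigma(j)$ the members of $G_{j,k}$ pay $\alpha$ for each skill of $P_{j,k}$.

By Lemma 5, every profile of $c^\sigma$ has loss at least $t$: either $t$ agents are hired or $t$ skills are missing. On the other hand, $\mathrm{OPT}(c^{\sigma,j})\le K$.

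Fix the algorithm and its seed. For each $\sigma$, choose an equilibrium $\mu_\sigma$ of $c^\sigma$. Call $\sigma$ *light* if $\mu_\sigma$ has expected loss at most $n^2$.

**Lemma 6.** *For uniform $(\sigma,j)$, the probability that $\sigma$ is light and $\mu_\sigma$ is not an equilibrium of $c^{\sigma,j}$ is at most $1/4+o(1)$, uniformly over algorithms and seeds.*

*Proof.* Let $\sigma$ be light, and put $h=4n^2/\alpha=O(n^3)$. At most $n^2$ agents are hired in expectation. By $(\ast)$, the expected number of nonempty resumes is at most $h$, and at most $h$ agents have utility above $\alpha/4$.

For each agent $i$ and set $S$, let $f(i,S)$ be the probability that $i$ is hired when submitting $S$ against $\mu_\sigma$. Draw $R$ independent profiles from $\mu_\sigma$. Let $\hat f(i,S)$ be the average probability that $i$ is hired when its resume in these profiles is replaced by $S$.

There are $2^{O(n)}$ pairs $(i,S)$. By Hoeffding's inequality, some $R=O(n^3)$ ensures that $|\hat f-f|\le\alpha/4$ for all pairs with probability above $1/2$. By Markov's inequality, the sample contains at most $2Rh=O(n^6)$ nonempty resumes with probability at least $1/2$. Fix a sample with both properties, and call it the *certificate* of $\sigma$. Each nonempty resume, with its owner and its profile number, takes $O(n)$ bits. So there are only $2^{O(n^7)}$ possible certificates.

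Call $G_{j,k}$ *quiet* if $\hat f(i,S)\le\frac34\alpha|S|$ for every $i\in G_{j,k}$ and every nonempty $S\subseteq P_{j,k}$. This property depends only on the certificate. We make two observations.

(i) If $G_{j,1},\dots,G_{j,K}$ are all quiet, then $\mu_\sigma$ is an equilibrium of $c^{\sigma,j}$. Indeed, every new strategy has utility $f(i,S)-\alpha|S|\le0$, and all other utilities are unchanged.

(ii) The group $G_{j,\sigma(j)}$ is quiet for all but at most $h$ indices $j$. Indeed, if a member has utility at most $\alpha/4$, the equilibrium condition gives $f(i,S)\le\alpha|S|/4+\alpha/4$ for $S\subseteq P_{j,\sigma(j)}$. Hence $\hat f(i,S)\le\frac34\alpha|S|$ for nonempty $S$.

Now fix a certificate for which at least $N/4$ indices $j$ have a group $G_{j,k_j}$ that is not quiet. By (ii), any $\sigma$ with this certificate satisfies $\sigma(j)=k_j$ for at most $h$ of those indices. For uniform $\sigma$, the number of such agreements is binomial with mean at least $N/(4K)$. It is at most $h$ with probability $\exp(-\Omega(n^8))$.

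A union bound over certificates shows that only an $o(1)$ fraction of all $\sigma$ are light and have such a certificate. For every other light $\sigma$, observation (i) applies to at least $3/4$ of the indices $j$. $\square$

*Proof of Theorem 2.* Suppose that some algorithm has the stated ratio. Call $\sigma$ *covering* if the parts $P_{l,\sigma(l)}$ cover $\mathcal U$. A uniform $\sigma$ is covering with probability at least $1-n(1-1/K)^N=1-o(1)$.

For covering $\sigma$ we have $\mathrm{OPT}(c^\sigma)\le n$, so $\sigma$ is light with probability at least $3/4$ over the seed. By Lemma 6, with probability at least $1/2-o(1)$ over the seed, $\sigma$ and $j$, the profile $\mu_\sigma$ is an equilibrium of $c^{\sigma,j}$.

By averaging, some fixed market $c^{\sigma,j}$ has this property with probability above $1/4$ over the seed. The equilibrium has loss at least $t>(1-\varepsilon)\ln n\cdot\mathrm{OPT}(c^{\sigma,j})$, a contradiction. $\square$

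Taking $r=n^7$, Theorems 1 and 2 give the threshold stated in the abstract.

### 3.3 The Anonymous Case

Algorithm $\mathbf P$ coordinates the agents through their labels. An anonymous algorithm must instead cope with equilibria in which many agents randomize.

Under $\mathbf E$, competition forces each viable set to have a low price with probability at least $\delta/2$. This alone is weak, since the set might be very expensive the rest of the time. The key is that independence keeps the arithmetic means of the prices close, in total, to their geometric means. Prices that are often low and sometimes very high would separate the two.

**Theorem 3.** *Let $n\ge13$ and $\delta\in(0,1)$. In every $r$-thick market with $r\ge16\delta^{-2}n\ln n$, every equilibrium under $\mathbf E$ has expected loss at most $52\,\delta^{-1}\ln^2n\cdot\mathrm{OPT}$.*

**Lemma 7.** *On every profile, the expected number of hires is at most $n/\eta$. The expected loss is at most $\eta^{-1}(y(\mathcal U)\ln n+1)+y(\mathcal U)$.*

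*Proof.* By (2), $x_i>0$ implies $y(S_i)>1$. Hence

$$\sum_ix_i\le\sum_ix_i\,y(S_i)=\sum_ey_e\ell_e=\eta^{-1}\sum_ey_e\ln(1/y_e).$$

Each term $y_e\ln(1/y_e)$ is at most $1/2$, and step 3 hires at most $n\le n/(2\eta)$ agents. This proves the first claim.

Each term is also at most $y_e\ln n+1/n$. Step 2 misses skill $e$ with probability at most $\exp(-\ell_e)\le y_e$, and each missed skill adds at most $1$ to the loss. This proves the second claim. $\square$

**Lemma 8.** *Suppose that $x_i<1$ and $y(T)\ge3$ on some profile. If agent $i$ switches to $T$, it is hired with probability one.*

*Proof.* Use primes for quantities after the switch, and let $B=T\cup S_i$. Expanding $\ln y_e-\ln y'_e=-\eta(\ell_e-\ell'_e)$ gives

$$\sum_e(y_e-y'_e)(\ln y_e-\ln y'_e)\le-\eta\sum_{k\ne i}(x_k-x'_k)\big(y(S_k)-y'(S_k)\big)+\eta\sum_{e\in B}|y_e-y'_e|.$$

By (2), every term of the sum over $k$ is nonnegative.

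Let $\Delta^2=\sum_e(\sqrt{y_e}-\sqrt{y'_e})^2$. The left side is at least $4\Delta^2$, since $(u-v)(\ln u-\ln v)\ge4(\sqrt u-\sqrt v)^2$ for $u,v>0$. By Cauchy–Schwarz and the triangle inequality, the last sum is at most $\Delta(2\sqrt{y(B)}+\Delta)$. Therefore $\Delta\le\eta\sqrt{y(B)}$.

Since $x_i<1$, condition (2) gives $y(S_i)<2$, so $y(B)\le\frac53y(T)$. Thus

$$\sqrt{y'(T)}\ge\sqrt{y(T)}-\Delta\ge\sqrt3\,\Big(1-\tfrac1{10}\sqrt{5/3}\Big)>\sqrt2,$$

and $x'_i=1$ by (2). $\square$

For a random profile, define

$$Y=\mathbb E\,y(\mathcal U),\qquad z_e=\exp(\mathbb E\ln y_e),\qquad Z=z(\mathcal U).$$

**Lemma 9.** *If the resumes are independent, then $Y\le n^\eta\max\{Z,1\}$.*

*Proof.* Put $\bar x_i=\mathbb E[x_i\mid S_i]$. These variables are independent and lie in $[0,1]$. On every profile, $\Phi(x)\le\Phi(\bar x)$. By Jensen's inequality, $\mathbb E[\bar x_i+\bar x_i^2/2]\le\mathbb E[x_i+x_i^2/2]$. Taking expectations therefore gives

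$$Y\le\sum_e\prod_i\mathbb E\exp\big(-\eta\,\bar x_i\mathbf 1[e\in S_i]\big).$$

For a random variable $\xi\in[0,1]$, convexity gives

$$\mathbb E\exp(-\eta\xi)\le1-(1-\exp(-\eta))\,\mathbb E\xi\le\exp(-\eta(1-\eta)\mathbb E\xi).$$

Also, $\sum_i\mathbb E[\bar x_i\mathbf 1[e\in S_i]]=\mathbb E\ell_e$. Hence $Y\le\sum_ez_e^{1-\eta}$, which is at most $n^\eta Z^{1-\eta}$ by Hölder's inequality. $\square$

*Proof of Theorem 3.* Fix an equilibrium and put $p=\delta/2$. Let $T$ be viable. It is viable for at least $r\ge4n/(\delta\eta)$ agents. By Lemma 7, one of them, say $i$, is hired with probability at most $\delta/4$. In particular, $u_i\le\delta/4$ and $\Pr[x_i=1]\le\delta/4$. By Lemma 8, the deviation to $T$ gives

$$\Pr[y(T)\ge3]-\delta/4-(1-\delta)\le\delta/4.$$

So the event $F=\{y(T)<3\}$ has probability at least $p$.

Let $\theta=p/\Pr[F]\le1$ and $g=\exp(\theta\mathbf 1_F-p)$. Since $\mathbb E\ln g=0$, Jensen's inequality gives $z_e\le\mathbb E[g\,y_e]$. Using $\exp(\theta)-1\le2\theta$, we obtain for every $T'\subseteq T$

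$$z(T')\le\exp(-p)\big(\mathbb E\,y(T')+2\theta\cdot3\Pr[F]\big)=\exp(-p)\big(\mathbb E\,y(T')+6p\big).$$

Partition $\mathcal U$ into $\mathrm{OPT}$ subsets of viable sets and sum over the parts. This gives $Z\le\exp(-p)(Y+6p\,\mathrm{OPT})$.

Our choice of $\eta$ makes $n^\eta=\exp(p/2)$. If $Z<1$, Lemma 9 gives $Y<2$. Otherwise it gives $(\exp(p/2)-1)Y\le6p\,\mathrm{OPT}$. In both cases $Y\le12\,\mathrm{OPT}$. By Lemma 7, the expected loss is at most

$$4\delta^{-1}\ln n\,(12\,\mathrm{OPT}\ln n+1)+12\,\mathrm{OPT}\le52\,\delta^{-1}\ln^2n\cdot\mathrm{OPT}.\qquad\square$$

### 3.4 The Greedy and Exact Cases

The greedy algorithm repeatedly hires an agent with the most uncovered skills. As in [JL14], $\mathbf G_d$ breaks ties by a fixed order and $\mathbf G_n$ by a hidden random order. An algorithm is *exact* if it always returns a minimum-cardinality cover. Write $H_n=\sum_{s\le n}1/s$.

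**Theorem 4.**

1. *On $n^2$-thick markets with additive costs, $\mathbf G_d$ and $\mathbf G_n$ have equilibrium ratio $2H_n^2+4$.*
2. *For even $n$ and every $r\ge2$, some $r$-thick market with additive costs and $\mathrm{OPT}\le2$ has a pure equilibrium of loss $n/2$ under every exact algorithm. The same holds under greedy followed by the removal of redundant hires.*
3. *For $\delta\le1/4$, $n\ge2$ and every $m$, some market of $m$ identical agents has $\mathrm{OPT}=1$, yet every equilibrium under $\mathbf G_d$, $\mathbf G_n$ or an exact algorithm has expected loss at least $n/32$.*

Part 1 includes the game of [JL14] with $m\ge n^2$. Parts 1 and 2 show that removing redundant hires, which never hurts on a fixed input, can raise the equilibrium ratio from $O(\log^2n)$ to $\Omega(n)$.

*Proof.* **Part 1.** For $t\ge1$, let $\mathcal U_t$ be the skills still uncovered at the first moment when no resume has more than $t$ uncovered skills. A skill covered in a step that covers $g$ new skills lies in $\mathcal U_t$ exactly when $t\ge g$. A missing skill lies in every $\mathcal U_t$. Hence

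$$\mathrm{loss}=\sum_{t\ge1}\frac{|\mathcal U_t|}{t(t+1)}.$$

Fix an equilibrium and a viable set $T$. Greedy hires at most $n$ agents, so some agent $i$ for whom $T$ is viable is hired with probability at most $1/n$. For $t<s\le n$, let $i$ deviate to a random $S\subseteq T$ that keeps each skill independently with probability $(t+1)/s$. The expected cost is at most $(t+1)/s$.

Suppose that in the original run $i$ is not hired and $|T\cap\mathcal U_t|\ge s$. A binomial variable with integer mean is at least its mean with probability at least $1/2$ [KB80]. So $|S\cap\mathcal U_t|\ge t+1$ with probability at least $1/2$. In that event $i$ is hired after deviating. Indeed, the two runs agree until $i$ is picked, and at the moment defining $\mathcal U_t$ its resume would be strictly best. The equilibrium condition now gives

$$\tfrac12\Big(\Pr[|T\cap\mathcal U_t|\ge s]-\tfrac1n\Big)-\tfrac{t+1}s\le\tfrac1n.$$

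Thus $\Pr[|T\cap\mathcal U_t|\ge s]\le2(t+1)/s+3/n$, which also holds trivially for $s\le t$. Summing over $s$ gives $\mathbb E|T\cap\mathcal U_t|\le2(t+1)H_n+3$, and so $\mathbb E|\mathcal U_t|\le(2(t+1)H_n+3)\,\mathrm{OPT}$. The terms with $t<n$ contribute at most $(2H_n^2+3)\,\mathrm{OPT}$ to the expected loss. The remaining terms contribute at most $1$.

**Part 2.** Split the skills into pairs $\{a_k,b_k\}$. For each pair, $r$ specialists acquire its two skills for free. There are also $r$ generalists who pay $(1-\delta)/n$ for each $a_k$, and $r$ who pay this for each $b_k$. All other per-skill costs are infinite. Thus $\mathrm{OPT}\le2$.

Let the specialists submit their pairs and the generalists submit $\emptyset$. If one generalist deviates, every pair is still needed, so the generalist is redundant and is not hired. A specialist who drops a skill is not hired, because another offers the full pair. This is therefore an equilibrium, and its loss is $n/2$.

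**Part 3.** Let $\mathcal U$ cost $3/4$, each singleton cost $1/4$, and all other nonempty sets be unavailable. If $\mathcal U$ is offered, each of the algorithms hires exactly one agent, who offers $\mathcal U$. Otherwise the loss is $n$.

Let $\pi_i$ be the equilibrium probability that $i$ offers $\mathcal U$. By $(\ast)$, $\sum_i\pi_i\le4/3$. Suppose that some $\pi_i$ exceeds $0.9$. Any other agent's singleton is then hired with probability below $0.1$, so no other agent plays one. All other resumes are therefore empty with probability at least $1-(4/3-0.9)>1/2$. A singleton would give $i$ utility above $1/4$, which is more than $\mathcal U$ can give, a contradiction.

Hence every $\pi_i\le0.9$, and concavity of $\ln(1-\pi)$ gives $1-\pi_i\ge10^{-\pi_i/0.9}$. Nobody offers $\mathcal U$ with probability at least $10^{-40/27}>1/32$. $\square$

## 4 Concluding Remarks

In thick markets of polynomial size, the choice of set-cover algorithm moves the employer's equilibrium ratio between $\ln n$ and order $n$, and $\ln n$ is optimal. Solving the submitted instance well is a poor guide to this choice. Both $\mathbf P$ and $\mathbf E$ deliberately hire redundant agents, and we claim no approximation guarantee for them away from equilibrium.

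We have not determined the best ratio for anonymous algorithms without a seed. For fixed $\delta$, it lies between $(1-o(1))\ln n$ and $O(\log^2n)$. Nor do we know the least thickness at which $(1+o(1))\ln n$ is attainable: more than $n$ is necessary and $n^7$ suffices. Finally, Lemmas 4 and 9 rely on independent randomization, so Theorems 1 and 3 make no claim about correlated equilibria.
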